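\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{D\text{-}Regret}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\KL}{\mathrm{KL}}

\title{Which Dynamic Regret Bounds Are Attainable\\ in Bandit Convex Optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

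\begin{document}
\maketitle

\begin{abstract}
In Bandit Convex Optimization (BCO), a parameter-free dynamic regret guarantee is a function $B$ such that one algorithm has regret at most $B(u)$ against every comparator sequence $u$. Such guarantees have been studied one measure of non-stationarity at a time. We characterize all those that satisfy a triangle inequality, for one-point feedback and adaptive adversaries. Let $T$ be the horizon, $d$ the dimension, and $b=B(0)\ge\sqrt T$. Up to a factor $d^2\,\mathrm{polylog}(dT)$, the bound $B$ is attainable if and only if it dominates the \emph{description length} of the comparator under some lossy code. For bounds that treat all rounds alike, the condition is that for some prior $\pi$,
\[
B(u)\ \gtrsim\ b+\inf_{v}\Big\{\frac Tb\log\frac1{\pi(v)}+\sum_{t=1}^T\|u_t-v_t\|\Big\}\qquad\text{for all }u .
\]
The measure of non-stationarity need not be convex. It follows that these guarantees can be upgraded to hold with high probability for all comparators at once, and that countably many time-homogeneous ones can be merged at logarithmic cost. For the path-length $P_T$, the optimal trade-off is $b+T\sqrt{P_T/b}$.
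\end{abstract}

\section{Introduction}
Bandit convex optimization is a game of $T$ rounds. In round $t$ the player picks $x_t$ in a convex set $\X\subset\R^d$, an adversary picks a convex loss $f_t$, and the player learns only the number $f_t(x_t)$. When the environment changes, the natural benchmark is a sequence $u=(u_1,\dots,u_T)\in\X^T$. Performance is then measured by the \emph{dynamic regret} \citep{zinkevich},
\[
\Reg_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).
\]
No algorithm does well against all sequences. A \emph{universal} guarantee therefore has the form $\E[\Reg_T(u)]\le B(u)$ for all $u$, where $B$ grows with the non-stationarity of $u$.

\citet{zhao} gave the first such guarantee for BCO. In terms of the path-length $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$, their parameter-free algorithm attains $O(T^{3/4}(1+P_T)^{1/2})$. They asked whether $O(T^{3/4}(1+P_T)^{1/4})$, which they obtain when $P_T$ is known, can also be had without tuning. The obstacle they identify is that a single query cannot serve learners that want to explore differently.

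The path-length is only one measure of non-stationarity. One may instead count switches, penalize higher-order differences, or ask that $u$ be a combination of a few trajectories from a dictionary. Each choice raises the same question, and we take it up in general form:
\begin{center}\emph{For which functions $B$ is there an algorithm with $\E[\Reg_T(u)]\le B(u)$ for all $u$?}\end{center}

One way to obtain a guarantee is to fix a prior $\pi$ over sequences and a learning rate $\eta$, and to run a bandit version of exponential weights. Up to factors polynomial in $d$ and $\log T$, this gives
\begin{equation}\label{eq:flat}
\eta T+\inf_v\Big\{\frac1\eta\log\frac1{\pi(v)}+\sum_{t=1}^T\|u_t-v_t\|\Big\}.
\end{equation}
The three terms pay for exploration, for describing an approximation $v$ of $u$, and for the error of that approximation. Our main theorem says that \emph{no other method does better}. If an algorithm attains a bound $B$ that satisfies a triangle inequality, then $B$ dominates an expression of the form \eqref{eq:flat}, up to logarithms and an additive $\sqrt T$. When $B$ distinguishes between rounds, one needs a sum of $O(\log T)$ such expressions, on disjoint sets of rounds. Table~\ref{tab} compares this with earlier results.

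\begin{table}[t]
\centering\small
\caption{Dynamic regret with one-point feedback, omitting logarithms and the dependence on the dimension or number of arms. Here $b\ge\sqrt T$ is the regret allowed against a fixed decision, $S$ is the number of switches, and $V_\alpha=\sum_t\|u_t-u_{t-1}\|^\alpha$. ``Converse'' means that the reference proves a matching lower bound against adaptive adversaries.}\label{tab}
\vspace{2mm}
\begin{tabular}{llccl}\toprule
Measure & Dynamic regret & Parameter-free & Converse & Reference\\\midrule
path-length & $T^{3/4}(1+P_T)^{1/2}$ & yes & no & \citet{zhao}\\
path-length & $\sqrt T+T^{2/3}P_T^{1/3}$ & no & no & \citet{liu}\\
switches (finite arms) & $b+ST/b$ & yes & yes & \citet{mz}\\\midrule
$V_\alpha$, $\alpha\in[0,1]$ & $b+T(V_\alpha/b)^{1/(1+\alpha)}$ & yes & yes & Theorem~\ref{thm:var}\\
any subadditive bound & description length & yes & yes & Theorems~\ref{thm:upper}, \ref{thm:main}\\\bottomrule
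\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We characterize the attainable subadditive bounds, up to a factor $d^2\,\mathrm{polylog}(dT)$. The new direction is the converse, which turns an arbitrary bandit algorithm into a lossy code. It loses no factor of $d$ and assumes no convex or product structure of the comparators.
\item We deduce two general principles. A guarantee in expectation implies one that holds with high probability for comparators chosen in hindsight. Time-homogeneous guarantees of different algorithms can be merged at a cost logarithmic in their number.
\item We find the optimal trade-off for the path-length. In particular, the parameter-free rate proposed by \citet{zhao} is impossible against adaptive adversaries.
\end{itemize}
The results concern regret and not running time. They are for adaptive adversaries, and the converse is false for oblivious ones (Section~\ref{sec:role}).

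Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:cbo} turns codes into algorithms, and Section~\ref{sec:converse} states the converse. Section~\ref{sec:ext} draws consequences. Sections~\ref{sec:an-upper} and~\ref{sec:an-lower} contain the proofs, and Section~\ref{sec:concl} lists open problems.

\section{Related Work}\label{sec:related}
\subsection{Bandit Convex Optimization}
\citet{flaxman} obtained $O(T^{3/4})$ static regret with one query per round, and \citet{adx} obtained $O(\sqrt T)$ with two. One query also suffices for $\sqrt T$ regret up to logarithms \citep{ble}. The dependence on $d$ was improved by \citet{lat20} and recently by \citet{bakh}. Our algorithm combines the exploratory distributions of \citet{lat20} with exploration by optimization \citep{lg}, in a high-probability form close to that of \citet{frss}. It treats sequences as experts, as in \textsc{Exp4} \citep{auer}. We claim little novelty for this half of the characterization.

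\subsection{Dynamic Regret}
With full information the optimal path-length bound is $\sqrt{T(1+P_T)}$ \citep{ader}, and \citet{zhao} attain it with two queries. \citet{zcp} replace the path-length by sparsity in a dictionary. \citet{frs} give general conditions, in terms of offset sequential complexities, for a comparator-dependent bound to be attainable with full information.

With one query, \citet{liu} obtain $T^{2/3}P_T^{1/3}$ for known $P_T$, and weaker bounds when the non-stationarity is unknown. Covering numbers have been used for upper bounds against a fixed class of policies under various kinds of partial feedback \citep{cggg,eg}.

The closest work concerns the price of favouring some comparators over others. \citet{lat15} determines the Pareto frontier of regrets against the individual arms of a bandit. \citet{mz} determine the frontier for switching regret against adaptive adversaries, and for the \emph{worst} nested policy classes of given cardinalities. Their lower bounds use particular classes. Ours applies to every set of comparators through its differences.

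\section{Coded Bandit Optimization (CBO)}\label{sec:cbo}
\subsection{Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and $\B$ for its unit ball. For a sequence $w$ and $A\subseteq[T]$, let $\|w\|_A=\sum_{t\in A}\|w_t\|$. The zero sequence is denoted by $0$. Throughout, $T\ge2$ and $\ell=\log_2(4T)$. The letter $C$ denotes a universal constant that may change from line to line.

\begin{assumption}[Domain]
$\X\subseteq\B$ is a convex body with $\X=-\X$.
\end{assumption}
\begin{assumption}[Losses]
Each $f_t$ lies in the set $\F$ of convex $1$-Lipschitz functions $\X\to[-1,1]$.
\end{assumption}
\begin{assumption}[Adaptive Adversary]
The loss $f_t$ may depend on $x_1,\dots,x_{t-1}$ and on the adversary's own randomness.
\end{assumption}

These assumptions hold throughout. We call $B:\X^T\to[0,\infty]$ \emph{attainable} if some algorithm satisfies $\E[\Reg_T(u)]\le B(u)$ for every adversary and every fixed $u\in\X^T$. Likewise, a bound on the regret against a given comparator is always meant to hold for every adversary.

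\subsection{Algorithm and Regret Analysis}
\begin{definition}[Code]
A \emph{code} consists of a partition of $[T]$ into groups $A_1,\dots,A_K$, rates $\eta_j>0$, and discrete probability distributions $\pi_j$ on $\X^{A_j}$. The \emph{description length} of $u\in\X^T$ is
\[
\DL(u)=\sum_{j=1}^K\Big[\eta_j|A_j|+\inf_{v}\Big\{\frac1{\eta_j}\log\frac1{\pi_j(v)}+\|u-v\|_{A_j}\Big\}\Big].
\]
\end{definition}

Fix a $1/T$-net $\G\subset\X$ with $|\G|\le(3T)^d$. The algorithm plays in $\G$ and replaces the feedback by a bit $y\sim\mathrm{Bernoulli}(\frac12+\frac14f(x))$. The next lemma provides a way to play and to update weights under which regret against a point is paid for by an increase in its weight. Let $\Gamma=C_0\,d^2\sqrt{\log(dT)}$, where $C_0$ is a large enough universal constant.

\begin{lemma}\label{lem:step}
Let $q$ be a distribution on $\G$ and $\eta>0$. There are a distribution $p$ on $\G$ and distributions $q'(\cdot\mid x,y)$ with the same support as $q$ such that, for all $f\in\F$ and all $c$ with $q(c)>0$,
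\begin{equation}\label{eq:step}
\E_{x\sim p,\,y}\Big[e^{\eta(f(x)-f(c))}\sqrt{q(c)/q'(c\mid x,y)}\Big]\le\exp\big(\Gamma^2\eta^2+\Gamma\eta/T\big).
\end{equation}
\end{lemma}

\begin{algorithm}[t]
\caption{Coded Bandit Optimization (CBO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a code $(A_j,\eta_j,\pi_j)_{j\le K}$
\STATE Let $\bar\pi_j$ be the law of $v\sim\pi_j$ after each entry is rounded to $\G$, and set $q_j=\bar\pi_j$
\FOR{$t=1$ to $T$}
\STATE Let $j$ be the group containing $t$, and let $q$ be the law of $v_t$ when $v\sim q_j$
\STATE Obtain $(p,q')$ from Lemma~\ref{lem:step} with $\eta=\eta_j/\Gamma$
\STATE Play $x_t\sim p$, observe $f_t(x_t)$, and draw $y_t\sim\mathrm{Bernoulli}(\frac12+\frac14f_t(x_t))$
\STATE Update $q_j(v)\leftarrow q_j(v)\,q'(v_t\mid x_t,y_t)/q(v_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} applies the lemma separately in each group.

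\begin{theorem}\label{thm:upper}
For every code, CBO satisfies $\E[\Reg_T(u)]\le\Gamma(\DL(u)+2)$ for all $u\in\X^T$. Moreover, for each $\gamma\in(0,1)$, with probability at least $1-\gamma$, simultaneously for all $u\in\X^T$,
\[
\Reg_T(u)\le\Gamma\Big(2\,\DL(u)+2+\log\frac K\gamma\sum_{j=1}^K\frac1{\eta_j}\Big).
\]
\end{theorem}

\section{From Regret Bounds to Codes}\label{sec:converse}
CBO fixes its learning rates before the game. One might hope to do better by testing for non-stationarity and retuning, or by chaining over approximations of increasing accuracy. We show that this is not possible for the following bounds.

\begin{definition}
A bound $B$ is \emph{subadditive} if $B\big(\frac{u-u'}2\big)\le B(u)+B(u')$ for all $u,u'\in\X^T$. It is \emph{homogeneous} if $B(u')\le2B(u)$ whenever $u'$ is a cyclic shift of $u$ in time.
\end{definition}

Suppose that $B=\varphi\circ M$, where $\varphi\ge0$ is nondecreasing and concave. Then $B$ is subadditive whenever $M$ is one of the following:
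\begin{itemize}
\item a seminorm, such as the path-length, a higher-order variation, or the deviation from a linear dynamical model;
\item the variation $V_\alpha(u)=\sum_{t\ge2}\|u_t-u_{t-1}\|^\alpha$ with $\alpha\in[0,1]$, where $V_0$ counts switches;
\item the least number of elements of a given dictionary whose span contains $u$.
\end{itemize}
For $M=V_\alpha$ the bound is also homogeneous, because a cyclic shift at most doubles $V_\alpha$.

\begin{theorem}\label{thm:main}
Let $B$ be attainable and subadditive, and let $b\ge\max\{B(0),\sqrt T\}$. Then there is a code with at most $\ell$ groups and $\sum_j1/\eta_j\le2T/b$ such that
\[
\DL(u)\le C\ell^{11}\big(b+B(u)\big)\qquad\text{for all }u\in\X^T .
\]
If $B$ is also homogeneous, the code can be taken to have a single group, with rate $\eta=b/T$.
\end{theorem}

Subadditivity with $u'=u$ gives $B(0)\le2B(u)$. Theorems~\ref{thm:upper} and~\ref{thm:main} with $b=B(0)$ therefore yield the characterization.

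\begin{corollary}\label{cor:char}
Let $B$ be subadditive with $B(0)\ge\sqrt T$. Each of the following statements implies the others, after multiplying $B$ by $d^2\,\mathrm{polylog}(dT)$.
\begin{enumerate}
\item[(i)] $B$ is attainable.
\item[(ii)] $B\ge\DL$ for some code.
\item[(iii)] Some algorithm guarantees, with probability at least $1-1/T$, that $\Reg_T(u)\le B(u)$ for all $u$ simultaneously.
\end{enumerate}
\end{corollary}
Here (iii) implies (i) because regret never exceeds $2T$. The condition $B(0)\ge\sqrt T$ is mild, since the minimax static regret on the ball is already $\Omega(\sqrt T)$.

Theorem~\ref{thm:main} comes from a statement about arbitrary sets of sequences. For a seminorm $|\cdot|$, let $N(\V,|\cdot|,r)$ be the least number of closed balls of radius $r$, centered in $\V$, that cover $\V$.

\begin{theorem}\label{thm:cover}
Let $\V\subset(\R^d)^T$ be any nonempty set with $\V-\V\subseteq\X^T$, and let $b,R\ge1$. Suppose an algorithm has expected regret at most $b$ against $0$, and at most $R$ against each element of $\V-\V$. Then for every $n\in[T]$ there is a set $D\subset[T]$ with $|D|<n$ and
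\[
\log N\big(\V,\|\cdot\|_{[T]\setminus D},\,C\ell R\big)\le C\ell^{10}\,\frac{bR}{n}.
\]
\end{theorem}

In words, a player who spreads an exploration budget $b$ over $n$ rounds pays regret $n/b$ for each bit it must learn about the comparator. The set $D$ accounts for rounds on which exploration may be concentrated.

The proof has to overcome three difficulties. First, a large packing of $\V$ need not be hard: a few observations may reveal where the comparator is far from zero, and exploring there is very informative. We tilt the law of the comparator until a little information predicts neither its entries nor their sizes. Second, $\V$ may be a union of pieces, each of which varies on only a few rounds, so that no single piece exhausts the budget. We mix pieces so that they spread evenly over time, and then plant many independent comparators in one loss sequence. Third, the losses must reward these comparators while making every move away from $0$ costly. We achieve this by recentering each loss at the player's current posterior.

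\section{Lower Bound and Extensions}\label{sec:ext}
\subsection{Lower Bound for Path-Length and Switches}
\begin{theorem}\label{thm:var}
Let $\X=\B$ and $b\in[\sqrt T,T]$. One algorithm satisfies, for all $u$ and all $\alpha\in[0,1]$,
\[
\E[\Reg_T(u)]\le C\Gamma d\ell\,\Big(b+T\big(V_\alpha(u)/b\big)^{\frac1{1+\alpha}}\Big).
\]
Conversely, let $\alpha\in[0,1]$ and $0<V\le b$. If an algorithm has expected regret at most $b$ against $0$, and at most $R\ge1$ against every $u$ with $V_\alpha(u)\le V$, then $R\ge T(V/b)^{\frac1{1+\alpha}}/(C\ell^{10})$.
\end{theorem}

The proof is in Appendix~\ref{app:var}. For $\alpha=1$ the trade-off is $b+T\sqrt{P_T/b}$. The choice $b=\sqrt T$ gives $\sqrt T+T^{3/4}P_T^{1/2}$. So the term $T^{3/4}P_T^{1/2}$ of \citet{zhao} is exactly the price of optimal static regret. With $b=T^{3/4}$, regret must be nearly linear once $P_T=T^{3/4}$. Hence $O(T^{3/4}(1+P_T)^{1/4})$ is not attainable.

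\subsection{Extension to Ensembles of Algorithms}
Black-box methods for combining bandit algorithms need the base algorithms to be stable under importance weighting, and they pay polynomially in their number \citep{corral}. Codes, in contrast, are combined by averaging their priors.

\begin{theorem}\label{thm:ens}
Let $b\ge\sqrt T$. Let $B_1,B_2,\dots$ be attainable, subadditive and homogeneous, with $B_i(0)\le b$. Then one algorithm satisfies, for all $i$ and $u$,
\[
\E[\Reg_T(u)]\le C\Gamma\Big(\ell^{11}\big(b+B_i(u)\big)+\frac Tb\log(i+1)\Big).
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives single-group codes with priors $\pi_i$ and the common rate $b/T$. Apply Theorem~\ref{thm:upper} to the prior $\sum_i\pi_i/(i(i+1))$.
\end{proof}

Only countably many bounds can be specified by a finite formula. Thus, for each $b$, a single strategy matches all such bounds that meet the hypotheses, with an overhead determined by the length of the formula. We do not claim that this strategy is computable.

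\subsection{Role of the Assumptions}\label{sec:role}
\begin{remark}[Oblivious adversaries]
Against an oblivious adversary, \citet{mzhang} attains regret $\widetilde O(\sqrt{(S+1)T})$ for all numbers of switches $S$ at once, for a fixed number of arms. Take the arms $\{0,\pm e_1/2\}$, and the set $\V$ of Appendix~\ref{app:var} with $\delta=1$ and $\lceil\sqrt T\rceil$ blocks. Then $bR/T=\widetilde O(T^{1/4})$, while the entropy is $\Omega(\sqrt T)$. So Theorem~\ref{thm:cover} fails in that model. In particular, we do not settle the question of \citet{zhao} for oblivious adversaries, which is the setting they assume.
\end{remark}

\begin{remark}[Subadditivity]
The first part of Theorem~\ref{thm:main} uses only that the regret is at most $b$ against $0$ and at most $B(u)+B(u')$ against $(u-u')/2$. Every description length admits such an algorithm, up to the factor in Theorem~\ref{thm:upper}: use the law of $(v-v')/2$ for independent $v,v'\sim\pi_j$ as the prior. For this form of guarantee, the characterization holds without subadditivity.
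\end{remark}

\section{Analysis of the CBO Algorithm}\label{sec:an-upper}
The published results that we use are stated in Appendix~\ref{app:pre}.

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
If $\eta>1/2$, take $q'=q$ and any $p$. The left side of \eqref{eq:step} is then at most $e^{2\eta}\le e^{4\eta^2}$. Now let $\eta\le1/2$, and write $P_f(y\mid x)\ge1/4$ for the law of the bit.

We use the variables $p(x)$ and $\omega(x,y,c)=p(x)q'(c\mid x,y)$, with $c$ in the support of $q$. They range over a compact convex set. The left side of \eqref{eq:step} equals
\[
\sum_{x,y}P_f(y\mid x)\,e^{\eta(f(x)-f(c))}\sqrt{q(c)}\;p(x)^{3/2}\,\omega(x,y,c)^{-1/2},
\]
where a term is $0$ if $p(x)=0$, and $\infty$ if $\omega(x,y,c)=0<p(x)$. This is a closed proper convex function of $(p,\omega)$. If it is finite for all $c$, then $q'(\cdot\mid x,y)$ has the same support as $q$ whenever $p(x)>0$; for the other $x$ we set $q'=q$. By Fact~\ref{fact:alt}, it suffices to prove \eqref{eq:step} on average over an arbitrary finitely supported law $\nu$ of $(f,c)$, with $p$ and $q'$ depending on $\nu$.

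Let $\bar f=\E_\nu f$ and $f_c=\E_\nu[f\mid c]$. Both lie in $\F$. Take $p$ from Lemma~\ref{lem:ir}, applied to $\bar f$ and the random function $f_c$, and draw $x\sim p$ independently of $(f,c)$. Let $q'(\cdot\mid x,y)$ be the posterior law of $c$. Put
\[
Z=f(x)-f(c),\quad Y=\sqrt{q(c)/q'(c\mid x,y)},\quad h=1-\E Y,\quad Q=\E\big(f_c(x)-\bar f(x)\big)^2 .
\]
Since $\E Y^2\le1$, we have $h\ge0$ and $\E(Y-1)^2\le2h$.

Let $a_c=\sum_{x,y}p(x)\sqrt{P_{f_c}(y\mid x)P_{\bar f}(y\mid x)}\in[0,1]$. The Hellinger affinity of two laws is at most $1-\mathrm{TV}^2/2$, and here $\mathrm{TV}=|f_c(x)-\bar f(x)|/4$. So $\E a_c\le1-Q/32$. By Bayes' rule and Cauchy--Schwarz,
\[
1-h=\sum_c\sqrt{q(c)\nu(c)}\,a_c\le\sqrt{\E a_c^2}\le\sqrt{\E a_c}\le1-Q/64 .
\]
Lemma~\ref{lem:ir} now gives $\E Z\le\Gamma_0(1/T+\sqrt Q)\le\Gamma_0(1/T+8\sqrt h)$.

As $|\eta Z|\le1$, we have $e^{\eta Z}-1\le\eta Z+4\eta^2$ and $|e^{\eta Z}-1|\le4\eta$. Therefore
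\begin{align*}
\E[e^{\eta Z}Y]&=\E Y+\E[e^{\eta Z}-1]+\E[(e^{\eta Z}-1)(Y-1)]\\
&\le1-h+\Gamma_0\eta/T+4\eta^2+(8\Gamma_0+6)\,\eta\sqrt h\\
&\le1+\Gamma_0\eta/T+\big(4+(4\Gamma_0+3)^2\big)\eta^2 .
\end{align*}
This is at most the right side of \eqref{eq:step} when $C_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix a group $j$ and a sequence $v$ in the support of $\bar\pi_j$. Let $\eta=\eta_j/\Gamma$, and let $q_{j,t}$ be the distribution $q_j$ after round $t$. By Lemma~\ref{lem:step},
\[
M_t(v)=\sqrt{\frac{\bar\pi_j(v)}{q_{j,t}(v)}}\;\exp\sum_{s\in A_j,\,s\le t}\Big[\eta\big(f_s(x_s)-f_s(v_s)\big)-\Gamma^2\eta^2-\frac{\Gamma\eta}T\Big]
\]
is a supermartingale with $M_0(v)=1$. Since $q_{j,T}(v)\le1$,
\[
\sum_{t\in A_j}\big(f_t(x_t)-f_t(v_t)\big)\le\Gamma\Big[\eta_j|A_j|+\frac{|A_j|}T+\frac1{\eta_j}\Big(\frac12\log\frac1{\bar\pi_j(v)}+\log M_T(v)\Big)\Big].
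\]
Jensen's inequality gives $\E\log M_T(v)\le0$. Markov's inequality for $\sum_v\bar\pi_j(v)M_T(v)$ shows that, with probability at least $1-\gamma/K$, every $v$ satisfies $\log M_T(v)\le\log(1/\bar\pi_j(v))+\log(K/\gamma)$.

Rounding a codeword does not decrease its prior mass, and moves it by at most $|A_j|/T$ in $\|\cdot\|_{A_j}$. Replacing $v$ by $u$ costs at most $\|u-v\|_{A_j}$, by Lipschitz continuity. Summing over $j$ proves both claims.
\end{proof}

\section{Analysis of the Converse}\label{sec:an-lower}
Sections~\ref{sec:hard}--\ref{sec:adv} prove Theorem~\ref{thm:cover}, and Section~\ref{sec:pfmain} deduces Theorem~\ref{thm:main}. Fix $\V,b,R,n$ as in Theorem~\ref{thm:cover}, and set
\[
r=1536\,\ell R,\qquad\epsilon=\frac1{512\,\ell},\qquad\Delta=\frac{24\,\ell r}n,\qquad k=\min_{|D|<n}\log N\big(\V,\|\cdot\|_{[T]\setminus D},2r\big).
\]
We must show that $k\le C\ell^{10}bR/n$, so we may assume $k>0$.

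We replace deleted sets by weights. Let $\|w\|_g=\sum_tg_t\|w_t\|$, and define
\[
\W=\Big\{g\in[1/T,1]^T:\ \sum_t(1-g_t)\le n/3\Big\}.
\]
For $g\in\W$, the set $D=\{t:g_t<1/2\}$ has fewer than $n$ elements, and $\|\cdot\|_{[T]\setminus D}\le2\|\cdot\|_g$. Hence
\begin{equation}\label{eq:big}
\log N(\V,\|\cdot\|_g,r)\ge k\qquad\text{for all }g\in\W .
\end{equation}

\subsection{Unpredictable Comparators}\label{sec:hard}
The first lemma tilts a distribution until its mean is expensive to move. It is in the spirit of correlation rounding \citep{brs}, and of the use of uniform convexity in the duality of entropy numbers \citep{bpst}.

\begin{lemma}\label{lem:tilt}
Let $\mu_0$ be a distribution with finite support $\Omega$, and let $a>0$. Let $\phi$ map $\Omega$ to sequences of $T$ Euclidean vectors, with $\|\phi\|_{[T]}\le1$. Then there is a distribution $\mu\le e^{4a}\mu_0$ such that every distribution $\mu'$ on $\Omega$ satisfies
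\[
\|\E_{\mu'}\phi-\E_\mu\phi\|_{[T]}\le2\sqrt{\ell\,\KL(\mu'\|\mu)/a}.
\]
\end{lemma}
\begin{proof}
Let $\kappa=1+1/\ell$ and $|w|_\kappa=(\sum_t\|w_t\|^\kappa)^{1/\kappa}$. Then $|w|_\kappa\le\|w\|_{[T]}\le2|w|_\kappa$. Let $\mu$ minimize $\KL(\mu\|\mu_0)-a|\E_\mu\phi|_\kappa^2$. Let $z$ be a subgradient of $|\cdot|_\kappa^2$ at $\E_\mu\phi$, and put $L(\mu')=\KL(\mu'\|\mu_0)-a\langle z,\E_{\mu'}\phi\rangle$. The minimality of $\mu$ and Fact~\ref{fact:bcl} give
\[
L(\mu')-L(\mu)\ge\frac a\ell\,|\E_{\mu'}\phi-\E_\mu\phi|_\kappa^2 .
\]
In particular $\mu$ minimizes $L$. So $\mu$ is the Gibbs distribution proportional to $\mu_0e^{a\langle z,\phi\rangle}$, and $L(\mu')-L(\mu)=\KL(\mu'\|\mu)$. This proves the inequality. The dual norm of $z$ is $2|\E_\mu\phi|_\kappa\le2$. Hence $|\langle z,\phi\rangle|\le2$ and $\mu\le e^{4a}\mu_0$.
\end{proof}

Let $\Psi(x)=\epsilon+C_1\ell^{5/2}\sqrt{x/k}$, where $C_1$ is a large enough universal constant. This function is concave and increasing. Let $\Sigma=\{r,2r,4r,\dots\}\cap(0,T)$, a set of at most $\ell$ scales. We write $I$ for mutual information.

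\begin{lemma}\label{lem:hard}
For each $g\in\W$ there are $s\in\Sigma$ and a finitely-valued random $w\in\V-\V$ such that $s/4\le\E\|w\|_g\le4s$ and, for every $\sigma$-field $\Hs$ on a probability space carrying $w$,
\[
\sum_tg_t\,\E\Big[\big\|\E[w_t\mid\Hs]\big\|+\big|\E[\|w_t\|\mid\Hs]-\E\|w_t\|\big|\Big]\le s\,\Psi\big(I(w;\Hs)\big).
\]
\end{lemma}
\begin{proof}
All distances are in $\|\cdot\|_g$. We first pass to a local packing, as in \citet{yb}. Let $M_s$ be the largest size of a subset of $\V$ that lies in a ball of radius $2s$ and has pairwise distances greater than $s$. Then $N(\V,\|\cdot\|_g,s)\le M_s\,N(\V,\|\cdot\|_g,2s)$. The diameter of $\V$ is at most $T$, so \eqref{eq:big} gives $s\in\Sigma$ with $\log M_s\ge k/\ell$. Fix such a subset, of size $M=M_s\ge2$, and let $v^0$ be the center of its ball.

Apply Lemma~\ref{lem:tilt} to the uniform law on this subset, with
\[
\phi(v)_t=g_t(v_t-v^0_t)/(2s),\qquad a_1=\tfrac1{16}\log M .
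\]
The resulting law $\mu$ has atoms of mass at most $M^{-3/4}$. Let $\nu_0$ be the law of $v-v'$ for independent $v,v'\sim\mu$. Then $\nu_0(0)\le M^{-3/4}$, and every other point in the support of $\nu_0$ has norm in $(s,4s]$.

Apply Lemma~\ref{lem:tilt} again, to $\nu_0$, with
\[
\phi(w)_t=g_t\,(w_t,\|w_t\|)/(8s)\in\R^{d+1},\qquad a_2=\epsilon^2a_1/(256\,\ell).
\]
Let $w$ have the resulting law $\nu$. Since $a_2\le a_1$, we have $\nu(0)\le M^{-1/2}\le3/4$. This gives the bounds on $\E\|w\|_g$.

Next we show that $w$ is almost centered. Reweight $\mu\otimes\mu$ by the density $\nu/\nu_0$, evaluated at $v-v'$. Under the new law, $v-v'$ has law $\nu$, and both marginals are at most $e^{4a_2}\mu$. So each marginal has divergence at most $4a_2$ from $\mu$. By the first application of Lemma~\ref{lem:tilt}, its mean is within $4s\sqrt{4\ell a_2/a_1}=\epsilon s/2$ of the mean of $\mu$. Hence $\|\E w\|_g\le\epsilon s$.

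Finally, use the second application with $\mu'$ equal to the conditional law of $w$ given $\Hs$, and take expectations. By Jensen's inequality, the sum in the lemma is at most $\|\E w\|_g+Cs\sqrt{\ell\,I(w;\Hs)/a_2}$. It remains to note that $a_2\ge k/(C\ell^4)$.
\end{proof}

\subsection{Spreading the Comparators over Time}
The comparator of Lemma~\ref{lem:hard} may be concentrated on a few rounds. Lowering the weights of those rounds produces a different comparator, which may be concentrated elsewhere. We resolve this with a fixed point, which plays the role of a change of density \citep{lewis}.

\begin{lemma}\label{lem:spread}
There are numbers $\theta_t\in(0,1]$ and a finitely-valued random pair $(J,w)$, with $w\in\V-\V$, for which the sizes $\delta_t=\theta_t\,\E[\|w_t\|\mid J]\in[0,1]$ have the following properties.
\begin{enumerate}
\item[(a)] $\E\delta_t\le\Delta$ for every $t$, and $\sum_t\E\delta_t\ge r/8$.
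\item[(b)] For every $\sigma$-field $\Hs$ with respect to which $J$ is measurable,
\[
\sum_t\E\Big[\theta_t\big\|\E[w_t\mid\Hs]\big\|+\big|\theta_t\E[\|w_t\|\mid\Hs]-\delta_t\big|\Big]\le2r\,\Psi\big(I(w;\Hs\mid J)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The compact set $\W$ is covered by finitely many open boxes $\{g:g^j_t/2<g_t<2g^j_t\text{ for all }t\}$ with $g^j\in\W$. Let $(\chi_j)$ be a continuous partition of unity subordinate to them. Let $s_j$ and $w^{(j)}$ be given by Lemma~\ref{lem:hard} for $g^j$. Define
\[
\rho_t(g)=g_t\sum_j\chi_j(g)\,\frac r{s_j}\,\E\|w^{(j)}_t\|,\qquad F(g)_t=\max\Big\{\frac1T,\ 1-\frac{n\,\rho_t(g)}{24\,r}\Big\}.
\]
We have $\sum_t\rho_t(g)\le8r$, and so $\sum_t(1-F(g)_t)\le n/3$. Thus $F$ is a continuous map of the convex set $\W$ to itself, and Brouwer's theorem gives a fixed point $g$.

At this point, $\rho_t(g)\le24r/n$ for all $t$. Indeed, if $g_t=1/T$ then $\rho_t(g)\le1/T$. Otherwise $1-n\rho_t(g)/(24r)=g_t>0$.

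Some $s\in\Sigma$ satisfies $\sum_{j:s_j=s}\chi_j(g)\ge1/\ell$. Draw $J$ from $\{j:s_j=s\}$ with probabilities proportional to $\chi_j(g)$. Given $J=j$, let $w$ have the law of $w^{(j)}$. Put $\theta_t=rg_t/s$. Then $\E\delta_t\le\ell\rho_t(g)\le\Delta$.

For every possible value $j$ of $J$, the weights $g$ and $g^j$ agree within a factor $2$. So Lemma~\ref{lem:hard} gives $\sum_t\delta_t\ge r/8$, and it gives the inequality in (b) conditionally on $J=j$. Averaging over $j$ and using the concavity of $\Psi$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{sec:adv}
\begin{proof}
\textbf{Step 1: sharing the rounds among many comparators.}
Let $\Lambda_1=(0,40\Delta]$, and let $\Lambda_m=(20m\Delta,40m\Delta]$ for $m=2,4,8,\dots$. At most $\ell$ of these intervals meet $(0,1]$. By Lemma~\ref{lem:spread}(a), some $m$ satisfies
\[
\sum_t\E\big[\delta_t\,\mathbf 1\{\delta_t\in\Lambda_m\}\big]\ge r/(8\ell).
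\]
Before the game, the adversary draws $m$ independent copies $(J^i,w^i)$ of $(J,w)$, with sizes $\delta^i_t$. Write $\mathbf J=(J^i)_{i\le m}$ and $\mathbf w=(w^i)_{i\le m}$. We say that copy $i$ \emph{owns} round $t$ if
\[
\delta^i_t\in\Lambda_m\qquad\text{and}\qquad\sum_{j\ne i}\delta^j_t\le\delta^i_t/10 .
\]
Ownership depends only on $\mathbf J$, and a round has at most one owner.

Condition on a value of $J^i$ with $\delta^i_t\in\Lambda_m$. Then the second requirement holds with probability at least $1/2$. This is trivial for $m=1$. For $m\ge2$ it follows from Markov's inequality, since $\E\sum_{j\ne i}\delta^j_t\le m\Delta$ and $\delta^i_t/10>2m\Delta$. Hence
\begin{equation}\label{eq:owned}
\sum_{i,t}\E\big[\delta^i_t\,\mathbf 1\{i\text{ owns }t\}\big]\ge\frac{mr}{16\,\ell}.
\end{equation}

\textbf{Step 2: the losses.}
The adversary also draws independent $\xi_t\sim\mathcal N(0,1/\ell)$. It plays $f_t=(h_t+\xi_t)/5$, where $h_t$ is defined below. The player thus observes $y_t=h_t(x_t)+\xi_t$; we extend the algorithm to arbitrary real feedback by clipping.

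Let $\Hs_t$ be generated by $\mathbf J$, the algorithm's random seed, and $y_1,\dots,y_t$. Write $\E_{t}=\E[\,\cdot\mid\Hs_t]$. The action $x_t$ is $\Hs_{t-1}$-measurable. If round $t$ has an owner $i$, put
\[
z_t=w^i_t,\qquad\hat\delta_t=\theta_t\,\E_{t-1}\|z_t\|,\qquad a_t=\E_{t-1}\big[z_t/\|z_t\|\big],
\]
with the convention $0/\|0\|=0$. The round is \emph{active} if it has an owner $i$ and $\hat\delta_t\le2\delta^i_t$. Let $\iota_t$ be the indicator of this event, which is $\Hs_{t-1}$-measurable. Define
\begin{equation}\label{eq:loss}
h_t(x)=\iota_t\,\theta_t\Big(\|x-z_t\|-\|z_t\|+\langle a_t,x\rangle+\tfrac12\|x\|\Big),
\end{equation}
so that $h_t=0$ in inactive rounds. The function $h_t$ is convex and $\frac52\theta_t$-Lipschitz, and $h_t(0)=0$.

This is a legitimate adaptive adversary. By induction and Bayes' rule with Gaussian likelihoods, the conditional law of $\mathbf w$ given $\Hs_{t-1}$ is a function of $\mathbf J$ and $(x_s,y_s)_{s<t}$ alone. So, once $(\mathbf J,\mathbf w,\xi)$ is fixed, $f_t$ is a function of $x_1,\dots,x_{t-1}$, and each $w^i$ is a fixed element of $\V-\V$.

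If $\max_t|\xi_t|\le5/2$, then all $f_t$ lie in $\F$, and the guarantees of the algorithm apply conditionally on $(\mathbf J,\mathbf w,\xi)$. The opposite event has probability at most $2Te^{-25\ell/8}\le1/(5T)$, and regret measured with the $h_t$ never exceeds $5T$. Since $b,R\ge1$, we obtain
\begin{equation}\label{eq:guar}
\E\sum_th_t(x_t)\le6b,\qquad\E\sum_t\big(h_t(x_t)-h_t(w^i_t)\big)\le6R\quad\text{for each }i .
\end{equation}

\textbf{Step 3: leaving the origin is costly.}
Convexity gives $\|x-z\|-\|z\|\ge-\langle z/\|z\|,x\rangle$. By the choice of $a_t$, it follows that $\E_{t-1}h_t(x_t)\ge\frac12\iota_t\theta_t\|x_t\|\ge0$. Together with \eqref{eq:guar}, this yields
\begin{equation}\label{eq:two}
\E\sum_t\iota_t\theta_t\|x_t\|\le12b,\qquad-\E\sum_th_t(w^i_t)\le6R\quad\text{for each }i .
\end{equation}

\textbf{Step 4: the player learns little.}
In an active round, $h_t(x_t)$ equals an $\Hs_{t-1}$-measurable quantity minus $\theta_te_t$, where
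\[
e_t=\|x_t\|+\|z_t\|-\|x_t-z_t\|\in\big[0,\ 2\min\{\|x_t\|,\|z_t\|\}\big].
\]
In particular $e_t^2\le4\|x_t\|\|z_t\|$. Mutual information is at most the expected divergence from any reference law. We take as reference the Gaussian of variance $1/\ell$ centered at that measurable quantity, or at $0$ in inactive rounds. Then
\[
I(\mathbf w;y_t\mid\Hs_{t-1})\le\frac\ell2\,\E\big[\iota_t\theta_t^2e_t^2\big]\le2\ell\,\E\big[\iota_t\theta_t\|x_t\|\,\hat\delta_t\big]\le160\,\ell m\Delta\;\E\big[\iota_t\theta_t\|x_t\|\big],
\]
because $\hat\delta_t\le80m\Delta$ in active rounds. The chain rule and \eqref{eq:two} give $I(\mathbf w;\Hs_T\mid\mathbf J)\le1920\,\ell m\Delta b$.

The copies are independent. So $I(w^i;\Hs_T\mid J^i)=I(w^i;\Hs_T\mid\mathbf J)$, and the sum of these terms over $i$ is at most $I(\mathbf w;\Hs_T\mid\mathbf J)$. Hence
\begin{equation}\label{eq:info}
\frac1m\sum_iI(w^i;\Hs_T\mid J^i)\le1920\,\ell\Delta b .
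\end{equation}

\textbf{Step 5: the comparators gain unless they are predicted.}
Define
\[
\zeta^i_t=\theta_t\big\|\E_{t-1}w^i_t\big\|+\big|\theta_t\E_{t-1}\|w^i_t\|-\delta^i_t\big| .
\]
Suppose that $i$ owns $t$. We claim that $-\E_{t-1}h_t(w^i_t)\ge\frac12\delta^i_t-\zeta^i_t$. If the round is active, the left side equals $\frac12\hat\delta_t-\theta_t\langle a_t,\E_{t-1}z_t\rangle$, and the claim follows from $\|a_t\|\le1$. If it is not active, the left side is $0$, while $\zeta^i_t>\delta^i_t$.

The other copies satisfy $h_t(w^j_t)\le\frac52\theta_t\|w^j_t\|$. Given $\mathbf J$, their total expected loss in round $t$ is therefore at most $\frac52\sum_{j\ne i}\delta^j_t\le\frac14\delta^i_t$. Rounds without an owner contribute nothing. Summing over all rounds and copies, and using \eqref{eq:two} and \eqref{eq:owned},
\[
6mR\ \ge\ -\E\sum_{i,t}h_t(w^i_t)\ \ge\ \frac{mr}{64\,\ell}-\sum_{i,t}\E\zeta^i_t .
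\]

By Jensen's inequality, $\E\zeta^i_t$ can only increase if $\Hs_{t-1}$ is replaced by $\Hs_T$ in its definition. So Lemma~\ref{lem:spread}(b), the concavity of $\Psi$, and \eqref{eq:info} give
\[
\frac r{64\,\ell}\le6R+2r\epsilon+2rC_1\ell^{5/2}\sqrt{1920\,\ell\Delta b/k}.
\]
The first two terms on the right each equal $r/(256\ell)$. Rearranging gives $k\le C\ell^8\Delta b\le C\ell^{10}bR/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
\begin{proof}
For $0\le i\le\lceil\log_2T\rceil$, let $R_i=2^ib$ and $\U_i=\{u:B(u)\le R_i\}$. There are at most $\ell$ of these sets, and each contains $0$.

It suffices to find a code with $\DL\le C\ell^{11}R_i$ on each $\U_i$. Indeed, if $i$ is the least index with $u\in\U_i$, then $R_i\le2(b+B(u))$. If there is no such index, then $B(u)>T$, and $\DL(u)\le\DL(0)+T$.

\emph{General case.} By subadditivity, Theorem~\ref{thm:cover} applies to $\V=\frac12\U_i$ with $R=2R_i$. Use it with $n=2^j$, for $0\le j\le\lfloor\log_2T\rfloor$. We obtain sets $D_{ij}$ with $|D_{ij}|<2^j$, and covers $\mathcal N_{ij}\subseteq\U_i$ of $\U_i$ with radius $C\ell R_i$ in $\|\cdot\|_{[T]\setminus D_{ij}}$, such that
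\[
\log|\mathcal N_{ij}|\le C\ell^{10}\,b\,R_i\,2^{-j}.
\]
Let $D_j=\bigcup_iD_{ij}$, and note that $D_0=\emptyset$. Put round $t$ in group $A_j$, where $j$ is the largest index with $t\notin D_j$. Either $A_j\subseteq D_{j+1}$, or $j$ is the last index and $T<2^{j+1}$. In both cases $|A_j|\le\ell\,2^{j+1}$.

Set $\eta_j=b\,2^{-j}$. Then $\sum_j\eta_j|A_j|\le2\ell^2b$ and $\sum_j1/\eta_j\le2T/b$. To draw from $\pi_j$, choose $i$ uniformly, choose a uniform element of $\mathcal N_{ij}$, and restrict it to $A_j$. For $u\in\U_i$, the infimum in group $j$ is at most
\[
\frac{2^j}b\big(\log\ell+\log|\mathcal N_{ij}|\big)+C\ell R_i\le C\ell^{10}R_i ,
\]
where we used $A_j\cap D_{ij}=\emptyset$ and $2^j/b\le T/b\le b$. Summing over the at most $\ell$ groups proves the claim.

\emph{Homogeneous case.} Let $\U_i'$ consist of all cyclic shifts of elements of $\U_i$. On this set $B\le2R_i$. Apply Theorem~\ref{thm:cover} to $\frac12\U_i'$, with $R=4R_i$ and $n=\lceil T/2\rceil$. We obtain a set $A$ of at least $T/2$ rounds, and a cover of $\U_i'$ in $\|\cdot\|_A$ with radius $C\ell R_i$ and log-cardinality at most $C\ell^{10}bR_i/T$. Since $\U_i'$ is shift-invariant, every cyclic shift of $A$ admits such a cover too.

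A random shift of $A$ misses a given round with probability at most $1/2$. So some $\lfloor\log_2T\rfloor+1\le\ell$ shifts cover $[T]$. Assign each round to one of these shifts that contains it, and form all sequences obtained by patching together one element from each cover. The result $\mathcal N_i\subset\X^T$ covers $\U_i$ in $\|\cdot\|_{[T]}$ with radius $C\ell^2R_i$, and $\log|\mathcal N_i|\le C\ell^{11}bR_i/T$.

Take $\eta=b/T$, and let $\pi$ be the uniform mixture of the uniform laws on the $\mathcal N_i$. On $\U_i$ we get $\DL\le b+\frac Tb\log\ell+C\ell^{11}R_i\le C\ell^{11}R_i$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
With one-point feedback and an adaptive adversary, designing an algorithm for a subadditive dynamic regret bound is the same problem as designing a lossy code for the comparators. For homogeneous bounds, the only choices are a prior and the amount of static regret one accepts.

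Three questions remain open. The first is to characterize bounds that are not subadditive. The second is to find the analogous criterion for oblivious adversaries, where more is attainable. The third is to determine which priors admit polynomial-time algorithms, and whether the factor $d^2$ can be reduced.

\appendix
\section{Preliminaries}\label{app:pre}
\subsection{Convexity}
\begin{fact}[{\citealp[Theorem 21.3]{rock}}]\label{fact:alt}
Let $(F_i)$ be any family of closed proper convex functions on a Euclidean space. Let $\mathcal K$ be a nonempty compact convex set, and let $a\in\R$. If every finite convex combination of the $F_i$ is at most $a$ at some point of $\mathcal K$, then some $x\in\mathcal K$ satisfies $F_i(x)\le a$ for all $i$.
\end{fact}

\begin{fact}[\citealp{bcl}]\label{fact:bcl}
Let $1<\kappa\le2$ and $|w|_\kappa=(\sum_t\|w_t\|^\kappa)^{1/\kappa}$. If $z$ is a subgradient of $|\cdot|_\kappa^2$ at $w$, then for all $w'$,
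\[
|w'|_\kappa^2\ge|w|_\kappa^2+\langle z,w'-w\rangle+(\kappa-1)\,|w'-w|_\kappa^2 .
\]
\end{fact}
This is the subgradient form of the $2$-uniform convexity of $L_\kappa$. It applies to our mixed norm because Euclidean space embeds isometrically in $L_\kappa$ through Gaussian variables.

\subsection{Exploratory Distributions}
\begin{fact}[{\citealp[Theorem 3]{lat20}}]\label{fact:lat}
Let $\mathcal K\subset\R^d$ be a convex body containing a unit ball, and let $\lambda=1/((T+1)\,\mathrm{diam}(\mathcal K)^2)$. Consider the $T$-Lipschitz, $\lambda$-strongly convex functions $\mathcal K\to[0,1]$. For any such function $\bar f$ and any finitely-valued random such function $f$, there is a law of $x\in\mathcal K$, independent of $f$, with
\[
\E\bar f(x)-\E\min f\le\frac1T+\sqrt{Cd^4\log(Td/\lambda)\;\E\big(\bar f(x)-f(x)\big)^2}.
\]
\end{fact}

\begin{lemma}\label{lem:ir}
There is $\Gamma_0\le Cd^2\sqrt{\log(dT)}$ with the following property. For any $\bar f\in\F$ and any finitely-valued random $f\in\F$, there is a law $p$ on $\G$ such that, for $x\sim p$ independent of $f$,
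\[
\E\bar f(x)-\E\min f\le\Gamma_0\Big(\frac1T+\sqrt{\E\big(\bar f(x)-f(x)\big)^2}\Big).
\]
\end{lemma}
\begin{proof}
By John's theorem there is a linear bijection $A$ with $\B\subseteq\mathcal K:=A^{-1}\X\subseteq\sqrt d\,\B$. Since $A\B\subseteq\X\subseteq\B$, its operator norm is at most $1$. Replace each $f\in\F$ by the function $z\mapsto\frac14(1+f(Az))+\frac\lambda2\|z\|^2$ on $\mathcal K$, which satisfies the hypotheses of Fact~\ref{fact:lat}. The quadratic term is at most $1/T$, and it cancels in differences of functions. This proves the claim for a law on $\X$. Rounding $x$ to $\G$ changes $\bar f(x)$ by at most $1/T$, and changes the square root by at most $2/T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}
\begin{proof}
\emph{Upper bound.} Use one group with $\eta=b/T$. To draw from the prior, choose uniformly the number of switches, then their times, then the values in $\G$. A $\G$-valued sequence $v$ with $S$ switches has $\log(1/\pi(v))\le Cd\ell(S+1)$.

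Given $u$ and $\delta>0$, approximate $u$ by a sequence that starts at $u_1$ and jumps to $u_t$ only when its current value is more than $\delta$ from $u_t$. Since $\alpha\le1$, each jump uses at least $\delta^\alpha$ of the variation $V_\alpha(u)$. After rounding to $\G$, we get
\[
\DL(u)\le b+Cd\ell\,\frac Tb\big(1+V_\alpha(u)\,\delta^{-\alpha}\big)+\delta T+1 .
\]
Take $\delta=(V_\alpha(u)/b)^{1/(1+\alpha)}$, or let $\delta\to0$ if $V_\alpha(u)=0$. Since $T/b\le b$, Theorem~\ref{thm:upper} gives the claim.

\emph{Lower bound.} Let $\delta=(V/b)^{1/(1+\alpha)}\le1$ and $k=\lceil\delta b\rceil\le T$. Split $[T]$ into $k$ consecutive blocks, each of length at least $T/(2k)$. Let $\V$ consist of the sequences that are constant on each block, with values in $\{0,\frac\delta2e_1\}$. Every $w\in\V-\V$ lies in $\B^T$ and has $V_\alpha(w)\le(k-1)\delta^\alpha\le V$.

Let $|D|<\lceil T/16\rceil$. Fewer than $k/4$ blocks have more than $T/(4k)$ rounds in $D$. So $k'\ge3k/4$ blocks keep at least $T/(4k)$ rounds each. Two elements of $\V$ within distance $\delta T/50$ in $\|\cdot\|_{[T]\setminus D}$ differ on at most $8k/50\le k'/4$ of these blocks. By Hoeffding's inequality, a ball of that radius centered in $\V$ contains at most a fraction $e^{-k'/8}$ of $\V$. Hence
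\[
\log N\big(\V,\|\cdot\|_{[T]\setminus D},\delta T/50\big)\ge3k/32\ge3\delta b/32 .
\]
Apply Theorem~\ref{thm:cover} with $n=\lceil T/16\rceil$. Either $C\ell R>\delta T/50$, or $3\delta b/32\le16\,C\ell^{10}bR/T$. In both cases $R\ge\delta T/(C\ell^{10})$, after enlarging $C$.
\end{proof}

\end{document}
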